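\documentclass[12pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{result}{Result}
\newtheorem{prop}{Proposition}

\begin{document}

\begin{frontmatter}

\title{Branched potential flow networks under a deadline: The exact worst-case shortfall and inequity of \textit{selfish} operation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When every sink of a potential flow network keeps its valve open until its demand is met, the supply can take far longer than the time $t_{cv}$ needed with centrally operated continuous valves. Kurian and Narasimhan showed that the worst ratio of these times grows without bound with the depth of the network. That ratio concerns the last delivery. We ask \emph{how much} of the supply is late.

We consider branched networks with one source at constant potential, valves at the sinks, a common sink potential, and losses $\Delta H=kQ^n$ with a common exponent $n>1$. Over this class, the supremum of the fraction of demand undelivered at time $\lambda t_{cv}$ is an explicit function $\Psi_n(\lambda)$. For $n=2$ and $\lambda\ge 1/2$ it equals $\frac12 e^{1/2-2\lambda^2}$. Thus at least $88.8\%$ of the demand is delivered by $t_{cv}$ and $99.97\%$ by $2t_{cv}$, at any depth. No scheduling of ON/OFF valves has a better guarantee. We also determine the worst-case inequity of selfish operation. The share of demand belonging to sinks that have received less than a fraction $\gamma$ of their requirement has supremum $\min\{1,\Psi_n(\lambda)/\Psi_n(\gamma)\}$. Finally, the price of anarchy in delivered volume is exactly $1/(1-\Psi_n(1))$, about $1.126$ for $n=2$.
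\end{abstract}

\end{frontmatter}

\section{Introduction}

In a \textit{potential flow network}, opening the valve of one sink lowers the potential available to the others. The time needed to serve all sinks therefore depends on how the valves are operated. Kurian and Narasimhan \cite{KN}, extending a result for three pipes \cite{Velmurugan}, compared three modes of operation on branched networks of depth $m$ with losses $\Delta H=kQ^n$. They showed that ON/OFF operation and selfish operation each take at most $m^{1-1/n}$ times as long as the best continuous operation, and that this factor is tight. They also pointed out that distant sinks suffer when the supply stops early, and suggested that deep, unbalanced networks are particularly exposed to such inequity.

A completion time does not reveal how much has been delivered when the supply stops, or to whom. These quantities are central to intermittent water supply. They have been studied through an aggregate model of demand satisfaction \cite{Taylor}, through simulations of different consumer behaviours \cite{Abdelazeem}, and through the optimization of schedules for a given network \cite{KurianEq}. In the terminology of \cite{Abdelazeem}, a selfish sink is a \emph{volume-restricted} consumer. The volume delivered by a deadline is also a known measure of the price of anarchy in queueing models of traffic \cite{KS}. We are not aware of a sharp worst-case bound for either the shortfall or its distribution in potential flow networks.

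This paper determines both, at every deadline, for the branched networks of \cite{KN}. Both are given by one explicit curve, which holds at every depth. The extremal networks are chains, and on chains the estimate reduces to the elementary calculation behind Moser's inequality \cite{Moser}. The main work is to prove that branching cannot make matters worse. This requires a new argument, because the corresponding statement for the \emph{mean} delivery time is false (Section \ref{sec:mean}).

\section{Problem statement}

\subsection{System description}\label{sec:system}

A \emph{network} is a finite rooted tree. The root is the source and the leaves are the sinks. We use the language of water supply and choose units in which the source has head $1$ and every sink has head $0$. A flow $Q_e$ through pipe $e$ causes the head loss
\[
\Delta H_e=k_eQ_e^{\,n},\qquad k_e>0,
\]
where $n>1$ is the same for all pipes. Pipes of zero resistance, as in the extremal networks of \cite{KN}, are treated as limits. Sink $x$ has demand $d_x>0$, the total demand is $D$, and the total demand downstream of $e$ is $D_e$.

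Each sink has a valve. A \emph{discrete} valve is fully open or closed, while a \emph{continuous} valve can add any resistance. A schedule is a finite sequence of valve settings with their durations, in which no sink receives more than its demand. In the \emph{selfish} schedule $\mathcal S$ of \cite{KN}, each valve is fully open until its sink is satisfied and is closed afterwards. In particular, $\mathcal S$ is a discrete schedule.

Continuous valves can produce exactly those non-negative sink flows for which the pipe losses along each source--sink path add up to at most $1$. The least time needed to meet the demand with them is therefore
\begin{equation}\label{eq:tcv}
t_{cv}=\max_x\Big(\sum_{e\text{ on the path to }x}k_eD_e^{\,n}\Big)^{1/n}.
\end{equation}
Indeed, the constant flows $d_x/t_{cv}$ are feasible, and Jensen's inequality along each path excludes a shorter schedule.

\subsection{Problem description}

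Let $B(t)$ be the \emph{backlog} of $\mathcal S$, that is, the volume still undelivered at time $t$. For $0<\gamma\le1$, let $U_\gamma(t)$ be the total demand of the sinks $x$ that have received less than $\gamma d_x$ under $\mathcal S$ by time $t$. When the demands are equal, $U_\gamma/D$ is simply the proportion of such sinks. We address two questions.

\smallskip
\noindent$\mathcal P1$: \textit{If the supply stops at time $\lambda t_{cv}$, how large can the shortfall $B/D$ be?}

\smallskip
\noindent$\mathcal P2$: \textit{How large can the poorly served share $U_\gamma/D$ be at that time?}

\section{Results}

The proofs are given in the appendices. Throughout, we write
\[
p=\frac{n}{n-1},\qquad \alpha=n^{1/(n-1)},
\]
and
\begin{equation}\label{eq:Psi}
\Psi_n(\lambda)=
\begin{cases}
1-\lambda, & 0\le\lambda\le 1/n,\\[2pt]
\left(1-\frac1n\right)\exp\left(\frac1n-\alpha\lambda^{p}\right), & \lambda\ge 1/n.
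\end{cases}
\end{equation}
This function is continuous and strictly decreasing. Suprema are taken with $n$ fixed, over all networks of Section \ref{sec:system}, with arbitrary depth, resistances and demands.

\subsection{An elementary bound on the shortfall}

By Proposition \ref{prop:close}(b), the total selfish flow is at least $B(t)/t_{cv}$. Hence
\begin{equation}\label{eq:trivial}
B(\lambda t_{cv})\le e^{-\lambda}D.
\end{equation}
This guarantees $63\%$ of the demand by time $t_{cv}$, but it makes no use of the value of $n$. For every finite $n$, the true decay is faster than exponential.

\subsection{The worst-case shortfall is $\Psi_n$}

\begin{result}\label{res:backlog}
For every $\lambda\ge0$,
\[
\sup\frac{B(\lambda t_{cv})}{D}=\Psi_n(\lambda).
\]
The supremum is unchanged if $\mathcal S$ is replaced, in each network, by the discrete schedule that delivers the most by time $\lambda t_{cv}$.
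\end{result}

\subsection{The same curve determines the worst-case inequity}

\begin{result}\label{res:inequity}
For every $\lambda\ge0$ and $0<\gamma\le1$,
\[
\sup\frac{U_\gamma(\lambda t_{cv})}{D}
=\min\left\{1,\frac{\Psi_n(\lambda)}{\Psi_n(\gamma)}\right\}.
\]
In particular, for $\lambda\ge1$ the sinks that are not yet fully served hold at most a share $\exp(-\alpha(\lambda^p-1))$ of the demand.
\end{result}

\subsection{The price of anarchy in delivered volume is a constant}

The available time may be too short even for continuous valves. Let $V_{cv}(T)$ and $V_d(T)$ be the largest volumes that continuous and discrete schedules can deliver by time $T$. Let $V_s(T)=D-B(T)$ be the volume delivered by $\mathcal S$.

\begin{result}\label{res:poa}
In every network, $V_s(\lambda T)\ge(1-\Psi_n(\lambda))V_{cv}(T)$ for all $\lambda,T>0$. Moreover, with suprema over networks and deadlines,
\[
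\sup\frac{V_{cv}(T)}{V_s(T)}=\sup\frac{V_{cv}(T)}{V_d(T)}=\frac1{1-\Psi_n(1)}.
\]
\end{result}

The constant is approximately $1.112$ for $n=1.85$ and $1.126$ for $n=2$.

\section{Discussion}

\subsection{Depth adds little to the worst shortfall at $t_{cv}$}

Table \ref{tab} lists the bounds for quadratic losses.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\hline
Deadline & $t_{cv}$ & $1.5\,t_{cv}$ & $2\,t_{cv}$\\
\hline
Undelivered volume, $B/D$ & $11.16\%$ & $0.92\%$ & $0.028\%$\\
Less than half served, $U_{1/2}/D$ & $22.32\%$ & $1.84\%$ & $0.056\%$\\
Not fully served, $U_1/D$ & $100\%$ & $8.21\%$ & $0.25\%$\\
\hline
\end{tabular}
\caption{Worst cases for selfish operation with $n=2$, rounded upwards.}
\label{tab}
\end{table}

Two sinks already come close to the first entry. Take a main line with resistances $1$ and $7$. Attach a sink of demand $2$ at the junction through a negligible resistance, and a sink of demand $1$ at the end. Then $t_{cv}=\sqrt{9+7}=4$. The first sink takes all the water until time $2$, and the second receives $2/\sqrt8$ in the remaining time. The shortfall is $(1-1/\sqrt2)/3\approx9.76\%$. Allowing arbitrary depth raises it by only $1.4$ percentage points, although it makes the ratio of completion times unbounded.

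As $n\to1$, $\Psi_n(\lambda)$ tends to $\max\{1-\lambda,0\}$, which agrees with the optimality of $\mathcal S$ for linear losses \cite{KN}. As $n\to\infty$, it tends to the elementary bound $e^{-\lambda}$ in \eqref{eq:trivial}.

\subsection{A large ratio of supply times requires a very small demand}

Let $t_s$ be the completion time of $\mathcal S$ and $d_{\min}$ the smallest demand. Let $\mathbf R$ be the ratio of the best discrete completion time to $t_{cv}$, as in \cite{KN}. Since $U_1(t)\ge d_{\min}$ for $t<t_s$, Result \ref{res:inequity} gives
\begin{equation}\label{eq:R}
\mathbf R\le\frac{t_s}{t_{cv}}\le\left(1+\frac1\alpha\ln\frac{D}{d_{\min}}\right)^{1-1/n}.
\end{equation}
For a million equal demands and $n=2$, this is below $2.82$ for every topology. The depth bound $m^{1-1/n}$ can be $1000$ for the same number of sinks.

Bound \eqref{eq:R} is asymptotically tight as $D/d_{\min}\to\infty$. The chains of Appendix \ref{sec:sharp} with $y=1$ and $J=\lceil\Lambda^2\rceil$ have $\ln(D/d_{\min})=\Lambda+O(\ln\Lambda)$ and $\mathbf R\sim(\Lambda/\alpha)^{1-1/n}$.

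\subsection{Chains are not the worst networks for the mean delivery time}\label{sec:mean}

Let $n=2$. The mean delivery time of the water is $\bar t=D^{-1}\int_0^\infty B(t)\,dt$. Result \ref{res:backlog} gives $\bar t\le0.539\,t_{cv}$, compared with $t_{cv}/2$ for the constant flows $d_x/t_{cv}$. We do not claim that this constant is sharp.

The class $\mathcal C$ of \cite{KN} consists of chains whose side pipes have zero resistance. It is extremal for the completion time and for Results \ref{res:backlog}--\ref{res:poa}, but not for $\bar t$. To see this, normalize $D=1$ and let $r(b)$ be the reciprocal of the total flow when the backlog is $b$. Then $\bar t=\int_0^1b\,r(b)\,db$. In class $\mathcal C$, equation \eqref{eq:chain} below gives $t_{cv}^2=\int_0^12b\,r(b)^2\,db$. The Cauchy--Schwarz inequality then yields $\bar t\le t_{cv}/2$.

Now take a network $X$ with $D=t_{cv}=1$ and $\kappa=\int_1^\infty B_X(t)\,dt>0$, which exists by Result \ref{res:backlog} and scaling. Let $C$ be its initial total flow. Multiply its demands by $\delta$ and its resistances by $\delta^{-2}$. Place it in parallel with a single pipe that meets a demand $1-\delta$ in unit time, and feed the pair through a pipe of resistance $k$. Proposition \ref{prop:rules} gives $t_{cv}=\sqrt{1+k}$. Splitting the integral for $\bar t$ at $b=\delta B_X(1)\le\delta$ gives
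\[
\bar t\ \ge\ \delta\kappa+\tfrac12(1-\delta^2)\sqrt{k+(1+C\delta)^{-2}}.
\]
At $\delta=0$, the right side equals $t_{cv}/2$ and has derivative $\kappa-C/(2\sqrt{1+k})$. Hence $\bar t>t_{cv}/2$ for large $k$ and sufficiently small $\delta$.

Consequently, a tree cannot always be replaced by a chain with the same $D$ and $t_{cv}$ whose backlog is at least as large at all times. The proofs below instead construct a separate comparison for each deadline.

\subsection{The exponent is that of Moser's inequality}

For a chain with $D=1$, let $\tau(b)$ be the time at which the backlog is $b$. Then
\[
t_{cv}^n=\int_0^1nb^{n-1}|\tau'(b)|^n\,db.
\]
For integer $n$, this is a constant multiple of the $n$-Dirichlet energy of a radial function on a ball in $\mathbb R^n$, with $b$ as the enclosed volume fraction. This explains why the exponent $n/(n-1)$ of \cite{Moser} appears in \eqref{eq:Psi}. The extension to arbitrary trees uses the common sink head and the common loss exponent. We make no claim without these assumptions, or for networks with loops.

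\begin{thebibliography}{9}

\bibitem{KN} V. Kurian, S. Narasimhan, Analysis of potential flow networks: Variations in transport time with discrete, continuous, and selfish operation, arXiv:2310.10980 (2023).

\bibitem{Velmurugan} S. Velmurugan et al., Continuous and discrete operation of water distribution networks, Optimization and Engineering (2023).

\bibitem{Taylor} D. D. J. Taylor, A. H. Slocum, A. J. Whittle, Demand satisfaction as a framework for understanding intermittent water supply systems, Water Resources Research 55 (2019).

\bibitem{Abdelazeem} O. Abdelazeem, D. D. J. Meyer, How to model an intermittent water supply: Comparing modeling choices and their impact on inequality, Journal of Water Resources Planning and Management 150 (1) (2024).

\bibitem{KurianEq} V. Kurian, P. Mohandoss, S. Chandrakesa, S. Chinnusamy, S. Narasimhan, S. Narasimhan, Equitable supply in intermittently operated rural water networks in emerging economies, Water Supply (2023).

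\bibitem{KS} R. Koch, M. Skutella, Nash equilibria and the price of anarchy for flows over time, Theory of Computing Systems 49 (2011) 71--97.

\bibitem{Moser} J. Moser, A sharp form of an inequality by N. Trudinger, Indiana University Mathematics Journal 20 (1971) 1077--1092.

\bibitem{MOA} A. W. Marshall, I. Olkin, B. C. Arnold, Inequalities: Theory of Majorization and Its Applications, 2nd ed., Springer, 2011.

\bibitem{HLP} G. H. Hardy, J. E. Littlewood, G. P\'olya, Inequalities, 2nd ed., Cambridge University Press, 1952.

\end{thebibliography}

\newpage
\appendix
\renewcommand{\appendixname}{}
\noindent{\large\textbf{Appendices}}

\section{Preliminary results}

The first three propositions concern the hydraulics. The last two are classical inequalities, proved here in the form needed.

Inductions are on the number of pipes. Every network is of one of three types:
\begin{itemize}
\item a single pipe;
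\item a \emph{series} network, in which one pipe of resistance $k$ feeds a smaller network, whose quantities carry the index $0$;
\item a \emph{parallel} network, in which two or more branches, indexed by $i$, share only the source, and each branch has exactly one pipe at the source.
\end{itemize}
Quantities belonging to a smaller network refer to that network operated alone under unit head. We abbreviate $t_{cv}$ to $\theta$. By \eqref{eq:tcv},
\begin{equation}\label{eq:theta}
\theta^n=\theta_0^n+kD^n\quad\text{(series)},\qquad
\theta=\max_i\theta_i\quad\text{(parallel)}.
\end{equation}
For a set $A$ of sinks, $d(A)$ is its total demand, and $c(A)$ is the total flow when the valves of $A$ are fully open and the others are closed.

\begin{prop}\label{prop:close}
(a) Closing a valve does not increase $c(A)$ and does not reduce the flow to any other open sink. (b) $d(A)\le\theta\,c(A)$.
\end{prop}

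\begin{proof}
Part (a) is also stated in \cite{KN}. Both parts are clear for a single pipe and pass directly to parallel networks. In a series network with $A\ne\emptyset$, the inner network has a head $h$ satisfying $c=c_0h^{1/n}$ and $h+kc^n=1$. Thus
\begin{equation}\label{eq:series}
h=(1+kc_0^n)^{-1},\qquad c^{-n}=c_0^{-n}+k.
\end{equation}
All inner flows are $h^{1/n}$ times their values under unit head. A decrease in $c_0$ lowers $c$ and raises $h$, which proves (a). Also $(d(A)/c)^n\le\theta_0^n+kD^n=\theta^n$, which proves (b).
\end{proof}

It follows that $B$ is convex, piecewise linear, and strictly decreasing until it reaches zero. For $0\le b\le D$, let $\tau(b)$ be the first time at which the backlog equals $b$, and put
\[
r(b)=-\tau'(b).
\]
This is the time spent per unit volume. It is a positive, non-increasing step function of $b$. Its right limit $r(b+)$ is the reciprocal of the total flow just before time $\tau(b)$.

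\begin{prop}\label{prop:rules}
In a parallel network, $B=\sum_iB_i$. In a series network, $r=(r_0^n+k)^{1/n}$, and the volume received by each sink when the backlog is $b$ is the same as in the inner network.
\end{prop}

\begin{proof}
Parallel branches do not interact. A series pipe multiplies all flows by a common factor. It changes the speed at which the vector of received volumes moves, but not its path. The formula for $r$ is \eqref{eq:series}.
\end{proof}

\begin{prop}\label{prop:mono}
Reducing demands, possibly to zero, does not increase $V_s(t)$ for any $t$.
\end{prop}

\begin{proof}
Let $d'\le d$. We claim that each sink closes no later under $d'$ than under $d$. Otherwise, consider the first time at which a sink $x$ is satisfied under $d$ but not under $d'$. Until then, the open set under $d'$ contains $x$ and is contained in the open set under $d$. By Proposition \ref{prop:close}(a), $x$ has received at least $d_x\ge d_x'$ under $d'$, a contradiction. The open sets are therefore nested at all times, and the total flow under $d'$ never exceeds that under $d$.
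\end{proof}

The next statement is the integral form of the Tomi\'c--Weyl inequality \cite{MOA}.

\begin{prop}\label{prop:major}
Let $f,g\ge0$ be bounded measurable functions on $[0,V]$, with $g$ a non-increasing step function. Suppose that $\int_0^vf\ge\int_0^vg$ for all $v\in[0,V]$. If $G$ is convex, non-decreasing and continuously differentiable, then $\int_0^vG(f)\ge\int_0^vG(g)$ for all such $v$.
\end{prop}

\begin{proof}
Convexity gives $G(f)-G(g)\ge G'(g)(f-g)$. On $[0,v]$, the function $G'(g)$ is almost everywhere a non-negative combination of indicators of intervals $[0,v']$. The integral of $f-g$ over each such interval is non-negative.
\end{proof}

The last statement is a basic property of the decreasing rearrangement \cite{HLP}.

\begin{prop}\label{prop:rearr}
For finitely many $i$, let $\pi_i>0$ and let $u_i\ge0$ be bounded and measurable on $[0,\Lambda_i]$. There is a bounded $u\ge0$ on $[0,\infty)$, vanishing beyond $\sum_i\pi_i\Lambda_i$, such that
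\[
\int_0^\infty u^n=\sum_i\pi_i\int_0^{\Lambda_i}u_i^n
\qquad\text{and}\qquad
\int_0^{\ell}u\ge\sum_i\pi_i\int_0^{\ell_i}u_i
\]
whenever $0\le\ell_i\le\Lambda_i$ and $\ell\ge\sum_i\pi_i\ell_i$.
\end{prop}

\begin{proof}
Choose $u$ non-increasing with $|\{u>y\}|=\sum_i\pi_i|\{u_i>y\}|$ for all $y>0$, where $|\cdot|$ is Lebesgue measure. This gives the equality and the support. For the inequality, integrate over $y$ the relation
\[
|\{u>y\}\cap[0,\ell]|=\min\{\ell,|\{u>y\}|\}\ge\sum_i\pi_i|\{u_i>y\}\cap[0,\ell_i]|.\qedhere
\]
\end{proof}

\section{Exact bounds on shortfall and inequity}

For a bounded measurable function $w\ge0$ on $[0,D]$, define
\[
E(w)=\int_0^Dnb^{n-1}w(b)^n\,db.
\]
For a chain in class $\mathcal C$, we have $E(r)=\theta^n$. For a general tree, we replace $r$ by a function that satisfies $E(w)\le\theta^n$ and is at least as slow as $r$ when volume is counted backwards from the deadline.

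Fix a backlog $P\in(0,D)$ and a base point $P_*\in[0,P]$. Call $w$ a \emph{comparison function for $(P,P_*)$} if
\begin{equation}\label{eq:comp}
E(w)\le\theta^n,\qquad
\int_{P_*}^{P_*+v}w\ \ge\ \int_P^{P+v}r\quad\text{for }0\le v\le D-P.
\end{equation}
The last integral is the time that $\mathcal S$ takes to deliver the final $v$ units before the deadline $\tau(P)$.

The first step treats single pipes and series networks. The next two steps treat parallel networks, in different ways for the shortfall and for the inequity, and derive the upper bounds. The remaining steps prove sharpness and Result \ref{res:poa}.

\subsection{Comparison functions are preserved by a series pipe}\label{sec:seriesstep}

For a single pipe, $w=r=k^{1/n}$ satisfies \eqref{eq:comp} with equality.

In a series network, let $w_0$ be a comparison function for $(P,P_*)$ in the inner network. Put
\begin{equation}\label{eq:G}
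w=G(w_0),\qquad G(y)=(y^n+k)^{1/n}.
\end{equation}
Then $E(w)=E(w_0)+kD^n\le\theta^n$ by \eqref{eq:theta}. Also $r=G(r_0)$, and $G$ is convex and increasing. Proposition \ref{prop:major}, applied to $w_0(P_*+\cdot)$ and $r_0(P+\cdot)$, gives the second condition in \eqref{eq:comp}. Hence $w$ is a comparison function for $(P,P_*)$.

\subsection{The upper bound on the shortfall}

\begin{prop}\label{prop:A}
For each $P\in(0,D)$ there are a number $M>0$ and a comparison function $w$ for $(P,P)$ such that $w=M$ on $[0,P]$ and $w\le M$ everywhere. If only one pipe leaves the source, $w$ can be chosen bounded away from zero.
\end{prop}

\begin{proof}
Single pipes and series networks are covered by Appendix \ref{sec:seriesstep}. Indeed, \eqref{eq:G} preserves the additional conditions, with $M=G(M_0)$, and gives $w\ge k^{1/n}$.

Consider a parallel network. Put $S=\tau(P)>0$ and $P_i=B_i(S)<D_i$. Sums and products below run over the branches with $P_i>0$. The weights $\pi_i=P_i/P$ sum to one. By induction, choose $w_i$ and $M_i$ for $P_i$, with $w_i$ bounded away from zero.

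The map $b\mapsto\int_{P_i}^bw_i$ is increasing and bi-Lipschitz on $[P_i,D_i]$. By \eqref{eq:comp}, its value at $B_i(S-s)$ is at least $s$ for $0\le s\le S$. Its inverse $f_i$ is therefore defined on $[0,S]$ and satisfies
\[
f_i(0)=P_i,\qquad f_i(s)\le B_i(S-s),\qquad f_i'\ge1/M_i.
\]
Statements about derivatives hold almost everywhere. The substitution $b=f_i(s)$ gives
\begin{equation}\label{eq:Ei}
(P_iM_i)^n+n\int_0^S\left(\frac{f_i'}{f_i}\right)^{1-n}ds\ \le\ E(w_i)\ \le\ \theta^n.
\end{equation}

We merge the branches by a weighted geometric mean. Define $f$ and $M$ by
\[
f=P\prod_i(f_i/P_i)^{\pi_i},\qquad PM=\prod_i(P_iM_i)^{\pi_i}.
\]
Then $f$ is Lipschitz, $f(0)=P$, and $f'/f=\sum_i\pi_if_i'/f_i$. The inequality of arithmetic and geometric means gives
\begin{equation}\label{eq:fB}
f(s)\le\sum_if_i(s)\le B(S-s),
\end{equation}
and also
\[
f'\ge f\prod_i(f_i'/f_i)^{\pi_i}=P\prod_i(f_i'/P_i)^{\pi_i}\ge\frac1M.
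\]

Let $w=M$ on $[0,P]$, $w=(f^{-1})'$ on $(P,f(S))$, and $w=0$ on the rest of $[0,D]$. After a change on a null set, $0\le w\le M$ everywhere. We have
\[
E(w)=(PM)^n+n\int_0^S\left(\frac{f'}{f}\right)^{1-n}ds.
\]
Now $(PM)^n\le\sum_i\pi_i(P_iM_i)^n$, and $y\mapsto y^{1-n}$ is convex. Thus $E(w)$ is at most the weighted average of the left sides of \eqref{eq:Ei}, and so $E(w)\le\theta^n$.

Finally, let $0\le v\le D-P$ and $s=\int_P^{P+v}r$. Then $B(S-s)=P+v$, so \eqref{eq:fB} gives $f(s)\le P+v$. Hence
\[
\int_P^{P+v}w\ge\int_P^{f(s)}w=s.\qedhere
\]
\end{proof}

Suppose now that $0<P\le(1-1/n)D$, and take $w$ from Proposition \ref{prop:A}. Put
\[
a=\frac{nP}{n-1}\le D,\qquad g(b)=\frac1{\max\{a,b\}}.
\]
Then $E(g)=1+n\ln(D/a)$. Since $n(a-P)=a$, we also have
\[
n\int_P^a\left(1-(b/a)^{n-1}\right)db=P^na^{1-n}.
\]
Using this identity, the bound $w\le M$, and \eqref{eq:comp} with $v=D-P$, we obtain
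\begin{align*}
\int_0^Dnb^{n-1}g^{n-1}w\,db
&=MP^na^{1-n}-n\int_P^a\left(1-(b/a)^{n-1}\right)w\,db+n\int_P^Dw\,db\\
&\ge n\int_P^Dw\,db\ \ge\ n\,\tau(P).
\end{align*}
By H\"older's inequality, the left side is at most $E(w)^{1/n}E(g)^{1/p}$. Therefore
\begin{equation}\label{eq:main}
n\,\tau(P)\le\theta\left(1+n\ln\frac{(1-1/n)D}{P}\right)^{1/p}.
\end{equation}

Taking $P=(1-1/n)D$ shows that $B(\theta/n)\le(1-1/n)D$. Convexity of $B$ then gives $B(\lambda\theta)\le(1-\lambda)D$ for $\lambda\le1/n$. For $\lambda\ge1/n$, either $B(\lambda\theta)=0$ or \eqref{eq:main} applies with $P=B(\lambda\theta)$. Since $(n\lambda)^p/n=\alpha\lambda^p$, it rearranges to $P\le\Psi_n(\lambda)D$. This proves the upper bound in Result \ref{res:backlog}. The best discrete schedule does at least as well as $\mathcal S$, so the bound holds for it too.

\subsection{The upper bound on the inequity}

\begin{prop}\label{prop:B}
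Let $0<\gamma\le1$ and $P\in(0,D)$. Let $A$ be a non-empty set of sinks, each of which has received less than a fraction $\gamma$ of its demand at time $\tau(P)$. Put $L=d(A)$, so that $(1-\gamma)L<P$. There is a comparison function $w$ for $(P,(1-\gamma)L)$ that equals a constant $M\ge r(P+)$ on $[0,L]$.
\end{prop}

\begin{proof}
Single pipes and series networks are again covered by Appendix \ref{sec:seriesstep}. The hypothesis on $A$ passes to the inner network by Proposition \ref{prop:rules}, and \eqref{eq:G} preserves the condition on $M$.

Consider a parallel network and put $S=\tau(P)$. Sums now run over the branches that meet $A$. Let $L_i$ be the demand of the sinks of $A$ in branch $i$, and put $\pi_i=L_i/L$. The backlogs $P_i=B_i(S)$ satisfy $(1-\gamma)L_i<P_i<D_i$. Choose $w_i$ and $M_i$ by induction.

\smallskip
\noindent\emph{Construction.} We pass to the logarithm of the volume. Put
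\[
z_i=L_iM_i,\qquad \Lambda_i=\ln(D_i/L_i),\qquad u_i(\ell)=L_ie^\ell\, w_i(L_ie^\ell)
\]
for $0\le\ell\le\Lambda_i$. Then $E(w_i)=z_i^n+n\int_0^{\Lambda_i}u_i^n$. Take $u$ from Proposition \ref{prop:rearr}. It vanishes beyond $\ln(D/L)$, since $\sum_i\pi_i\Lambda_i\le\ln(D/L)$ by concavity of the logarithm. Let $z=\sum_i\pi_iz_i$ and $M=z/L$, and define
\[
w(b)=M\quad(0\le b\le L),\qquad w(b)=\frac{u(\ln(b/L))}{b}\quad(L<b\le D).
\]
By convexity,
\[
E(w)=z^n+n\int_0^\infty u^n\le\sum_i\pi_iE(w_i)\le\theta^n.
\]
Adding the branch flows just before time $S$ gives
\[
\frac1{r(P+)}\ge\sum_i\frac1{M_i}=L\sum_i\frac{\pi_i}{z_i}\ge\frac Lz,
\]
so $M\ge r(P+)$.

\smallskip
\noindent\emph{Comparison.} Fix $0<v\le D-P$ and let $s=\int_P^{P+v}r$. We must show that
\begin{equation}\label{eq:goal}
\int_{(1-\gamma)L}^{(1-\gamma)L+v}w\ge s.
\end{equation}
If $v\le\gamma L$, the left side is $Mv\ge r(P+)v\ge s$. Assume therefore that $v>\gamma L$.

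Let $y_iL_i>0$ be the volume delivered in branch $i$ during $[S-s,S]$. Then
\[
\sum_i\pi_iy_i\le \frac vL,\qquad \int_{P_i}^{P_i+y_iL_i}r_i=s.
\]
For $\gamma\le y\le\max\{\gamma,y_i\}$ we have $L_i\le(1-\gamma+y)L_i\le D_i$. We claim that, for these $y$,
\begin{equation}\label{eq:Xi}
X_i(y):=\int_{(1-\gamma)L_i}^{(1-\gamma+y)L_i}w_i\ \ge\ s\,\frac{y}{y_i}.
\end{equation}
If $y_i\ge\gamma$, then $X_i(y)\ge\int_{P_i}^{P_i+yL_i}r_i\ge sy/y_i$, because $r_i$ is non-increasing and $y\le y_i$. If $y_i<\gamma$, then $y=\gamma$ and $X_i(\gamma)=\gamma L_iM_i$, while $s\le y_iL_iM_i$. This proves \eqref{eq:Xi}.

By continuity, we can choose $y_i'\in[\gamma,\max\{\gamma,y_i\}]$ such that
\[
\sum_i\pi_iy_i'=\max\Big\{\gamma,\sum_i\pi_iy_i\Big\}\le\frac vL.
\]
The difference $y_i'-y_i$ is positive if $y_i<\gamma$ and non-positive otherwise. In both cases $(y_i'-y_i)/y_i\ge(y_i'-y_i)/\gamma$. Hence \eqref{eq:Xi} gives
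\[
\sum_i\pi_iX_i(y_i')\ge s\Big(1+\frac1\gamma\sum_i\pi_i(y_i'-y_i)\Big)\ge s.
\]

Put $\ell_i=\ln(1-\gamma+y_i')\in[0,\Lambda_i]$ and $\ell=\ln(1-\gamma+v/L)$. Concavity of the logarithm gives $\ell\ge\sum_i\pi_i\ell_i$. By Proposition \ref{prop:rearr}, the left side of \eqref{eq:goal} equals
\[
\gamma z+\int_0^\ell u\ \ge\ \sum_i\pi_i\Big(\gamma z_i+\int_0^{\ell_i}u_i\Big)=\sum_i\pi_iX_i(y_i')\ \ge\ s.\qedhere
\]
\end{proof}

We now prove the upper bound in Result \ref{res:inequity}. We may assume that $\lambda>\gamma$ and that $L=U_\gamma(\lambda\theta)$ is positive.

If $\gamma\le1/n$, then
\[
\Psi_n(\gamma)L=(1-\gamma)L\le B(\lambda\theta)\le\Psi_n(\lambda)D,
\]
as required.

If $\gamma>1/n$, apply Proposition \ref{prop:B} with $P=B(\lambda\theta)$ and with $A$ the set of sinks counted by $U_\gamma(\lambda\theta)$. Condition \eqref{eq:comp} with $v=D-P$, followed by H\"older's inequality, gives
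\begin{align*}
\lambda\theta&\le\gamma LM+\int_L^Dw\,db\\
&\le\Big((LM)^n+\int_L^Dnb^{n-1}w^n\,db\Big)^{1/n}
\Big(\gamma^p+\int_L^D\frac{db}{\alpha b}\Big)^{1/p}\\
&\le\theta\Big(\gamma^p+\frac1\alpha\ln\frac DL\Big)^{1/p}.
\end{align*}
Thus $L/D\le\exp(-\alpha(\lambda^p-\gamma^p))=\Psi_n(\lambda)/\Psi_n(\gamma)$.

\subsection{Networks approaching the bounds}\label{sec:sharp}

We use the chains of \cite{KN}, with resistances and demands chosen for the deadline. Sinks $1,\dots,N$ are attached in order to a main line by side pipes of resistance $\varepsilon$. The resistance of the main line from the source to junction $j$ is $K_j$, where $0=K_0<K_1<\dots<K_N$. Sink $j$ has demand $b_{j-1}-b_j$, where $1=b_0>\dots>b_N=0$.

Suppose that $j$ is the first open sink in a discrete configuration. Its flow is at most $K_j^{-1/n}$, so the head at its junction is at most $\varepsilon/K_j$. The later sinks therefore receive $O(\varepsilon^{1/n})$ in total, and sink $j$ receives $K_j^{-1/n}-O(\varepsilon^{1/n})$. In the limit $\varepsilon\to0$, any discrete schedule serves one sink at a time, and $\mathcal S$ serves them in order. In this limit $r=K_j^{1/n}$ on $(b_j,b_{j-1})$, and
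\begin{equation}\label{eq:chain}
\theta^n=\sum_j(K_j-K_{j-1})b_{j-1}^n=\sum_jK_j(b_{j-1}^n-b_j^n)=E(r).
\end{equation}
The rates $K_j^{-1/n}$ decrease with $j$, so $\mathcal S$ also maximizes the delivered volume at every time among discrete schedules.

For a fixed chain and deadline, the errors in volume are $O(\varepsilon^{1/n})$, uniformly over discrete schedules. It is therefore enough to prove sharpness for $\mathcal S$ in the limit $\varepsilon=0$.

\smallskip
\noindent\emph{Short deadlines.} A single pipe attains the bound of Result \ref{res:backlog} for $\lambda\le1/n$, and that of Result \ref{res:inequity} for $\lambda<\gamma$.

\smallskip
\noindent\emph{The main family.} Let $1/n\le y\le1$ and $\mu>y$. Put
\[
\Lambda=\alpha(\mu^p-y^p),\qquad a=e^{-\Lambda}=\frac{\Psi_n(\mu)}{\Psi_n(y)},\qquad \zeta=(ny)^{1/(n-1)}\ge1.
\]
Take $N=J+1$ sinks, with
\[
b_j=e^{-j\Lambda/J},\quad K_j=b_{j-1}^{-n}\quad(1\le j\le J),\qquad K_{J+1}=(\zeta/a)^n.
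\]
The last sink has demand $a$. Note that $y\zeta=\alpha y^p$, $\zeta^n=n\alpha y^p$ and $n\alpha=\alpha^n$. As $J\to\infty$, the time at which the last sink has received the fraction $y$ of its demand is
\[
J(1-e^{-\Lambda/J})+y\zeta\longrightarrow\alpha\mu^p,
\]
while \eqref{eq:chain} gives
\[
\theta=\left(J(1-e^{-n\Lambda/J})+\zeta^n\right)^{1/n}\longrightarrow\alpha\mu^{p-1}.
\]
The ratio of these two times tends to $\mu$.

Given $\lambda\ge y$, choose $\mu>\lambda$. For large $J$, the last sink has received less than $ya$ at time $\lambda\theta$. With $y=1/n$, the backlog then exceeds $(1-1/n)a=\Psi_n(\mu)$. With $y=\gamma\ge1/n$, we obtain $U_\gamma(\lambda\theta)\ge\Psi_n(\mu)/\Psi_n(\gamma)$. Letting $\mu\downarrow\lambda$ completes Result \ref{res:backlog}, and Result \ref{res:inequity} for $\gamma\ge1/n$.

\smallskip
\noindent\emph{The case $\gamma<1/n$ and $\lambda\ge\gamma$.} If $\lambda\ge1/n$, use the main family with $y=1/n$ and $\mu>\lambda$. Otherwise, use a single pipe with $D=1$ and choose $\mu\in(\lambda,1/n)$. In either case we obtain a chain with $B(\lambda\theta)>\Psi_n(\mu)$ whose last sink has demand greater than
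\[
L=\frac{\Psi_n(\mu)}{1-\gamma}.
\]
Move an amount $L$ of that demand to a new last sink, at the end of an additional main pipe of sufficiently small resistance. The strict inequality $B(\lambda\theta)>(1-\gamma)L$ persists. The new sink is served last, so it has received less than $\gamma L$ at time $\lambda\theta$. Hence
\[
U_\gamma(\lambda\theta)\ge L=\frac{\Psi_n(\mu)}{\Psi_n(\gamma)}.
\]
Letting $\mu\downarrow\lambda$ completes Result \ref{res:inequity}.

\subsection{The price of anarchy in delivered volume}

Let $d'\le d$ be the volumes delivered by a continuous schedule attaining $V_{cv}(T)$. Regard $d'$ as a new demand vector, and delete the branches that carry no demand. Its optimal continuous time is at most $T$. By Result \ref{res:backlog}, selfish operation with demand $d'$ delivers at least $(1-\Psi_n(\lambda))V_{cv}(T)$ by time $\lambda T$. By Proposition \ref{prop:mono}, selfish operation with demand $d$ delivers at least as much.

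Taking $\lambda=1$ and using $V_d\ge V_s$ bounds both ratios in Result \ref{res:poa} by $1/(1-\Psi_n(1))$. For $T=t_{cv}$ we have $V_{cv}(T)=D$, so the chains of Appendix \ref{sec:sharp} approach this value for both ratios. This proves Result \ref{res:poa}.

\end{document}
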